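# The Limits of Pairing: Optimal Worst-Case Rates for Outcome-Blind Win Ratio Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Even and Josse measure a treatment effect by the probability that a treated patient beats a control with the same covariates, and estimate it by nearest-neighbor pairing. We determine how much can be gained by choosing better pairs. We allow every average of treated–control comparisons whose nonnegative weights do not use the observed outcomes, and we let an oracle who knows the data-generating law choose the weights. For a totally ordered outcome with $L$ levels, under unconfoundedness and positivity, the oracle's worst-case root mean squared error with $n$ patients is of order

$$n^{-1/2}+\min\Big\{1,\frac{\log(eL/m)}{m}\Big\}\,n^{-4/(L+2)},\qquad m=\min\{L,\log n\}.$$

The constants depend only on the positivity bound. For fixed $L$, pairing can therefore guarantee the root-$n$ rate exactly when $L\le 6$. The lower bound holds in randomized trials. The upper bound is attained by a linear program that uses the conditional law of the control outcome, the propensity score and, when $L\ge7$, additional covariate draws. For $d$ binary endpoints and $\log n\le c\,d^3$, the rate is $\min\{1,d/\log n\}$ under hierarchical comparison and $\min\{1,d/\sqrt{\log n}\}$ under componentwise comparison. Given the same control law and propensity score, regression has error $O(n^{-1/2})$ in all these cases.

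## 1 Introduction

Many clinical trials summarize several endpoints by comparing patients two at a time. In Win Ratio and Generalized Pairwise Comparisons analyses [Pocock et al., 2012; Buyse, 2010], a clinical rule decides which member of a treated–control pair did better, and the share of pairs won by treatment is reported.

Even and Josse [2025] showed that the choice of pairs determines which causal quantity is estimated. Using all pairs compares two unrelated patients. Pairing nearest neighbors instead estimates, informally,

$$\tau_\star=\mathbb P\big(Y_i(1)\succ Y_j(0)\mid X_i=X_j\big),$$

where the common covariate value is drawn from the population. They prove consistency, and note that nearest neighbors deteriorate when there are many covariates.

For the average treatment effect, this difficulty has a classical remedy. All pairs can be used in a randomized trial, and a one-dimensional score is enough for matching in an observational study [Rosenbaum and Rubin, 1983]. One may hope that a good risk score, metric or embedding will do the same for $\tau_\star$. Indeed, Even and Josse discuss risk strata, and match in a latent space in their application.

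This paper determines the best guarantee that any such device can offer. Ideal pairing removes the dependence on the number of covariates. It leaves a curse of dimensionality in the number of *outcome levels*, and no knowledge of the population removes that one.

### 1.1 Contributions and outline of the paper

Section 2 defines pairing rules and their oracle risk. The rule is chosen after the population, so our lower bounds do not come from the difficulty of learning a score.

Section 3 gives this risk for totally ordered outcomes, up to constants and simultaneously for all $n$ and $L$ (Theorem 1). For the lower bound, we construct randomized trials in which all imperfect matches are biased in the same direction (Theorem 2). For the upper bound, we give a rule that reaches the oracle's worst-case rate without any information on outcomes under treatment (Theorem 3). We also quantify how many strata a stratified analysis needs (Corollary 1).

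Section 4 considers $d$ binary endpoints when $\log n\le c\,d^3$. In that range, componentwise comparison is, up to constants, the hardest win function for pairing (Theorem 4). All proofs are in the appendix.

### 1.2 Related works

**Matched and stratified win statistics.** Pocock et al. [2012] match on baseline risk, and Dong et al. [2018] study the stratified Win Ratio. Even and Josse [2025] define $\tau_\star$ and give matching, regression and one-step estimators. Parnas et al. [2026] prove consistency of a $k$-nearest-neighbor estimator of its conditional version. These works do not bound the error of the best pairing.

**Limits of matching.** Abadie and Imbens [2006] quantify the bias of nearest-neighbor matching in terms of the covariate dimension. Jin [2026] finds the dimension at which matching without replacement can stop ensuring root-$n$ balance. The closest lower bound is that of Cytrynbaum [2026], which covers the excess variance of every matched-pairs design. There, the design is fixed before the outcome model is chosen, and a designer who knew the model could match on a scalar. Our bounds hold even when the model is known. Balancing the bias of close pairs against their number is a familiar idea in functional estimation [Robins et al., 2008].

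**Weighting and geometric tools.** Our rule builds on prognostic scores [Hansen, 2008], convex combinations of controls [Abadie and L'Hour, 2021] and minimization of worst-case imbalance [Kallus, 2020]. Its analysis uses the sphere argument of Dudley [1974] and Bronshtein and Ivanov [1975]; see Naszódi et al. [2020] for polytope approximation with control of the dimension. Section 4 uses approximation by sampling [Althöfer, 1994]. Its construction draws on lower bounds for itemset sketches [Liberty et al., 2016] and on Fourier-correlated sign vectors [Aaronson, 2010].

## 2 A framework for pairing estimators

### 2.1 Definitions and assumptions

We observe $n\ge3$ i.i.d. patients with covariates $X_i$, treatment $T_i\in\{0,1\}$ and outcome $Y_i$ in a finite set $\mathcal Y$. The covariate space is arbitrary. Let $\mathcal N_t=\{i:T_i=t\}$, and fix $\eta\in(0,1/2]$.

**Assumption 1.** The potential outcomes satisfy $Y_i=Y_i(T_i)$ and $\{Y_i(0),Y_i(1)\}\perp T_i\mid X_i$. The propensity score $\pi(x)=\mathbb P(T_i=1\mid X_i=x)$ lies in $[\eta,1-\eta]$.

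A *win function* is a map $w:\mathcal Y^2\to[0,1]$. Our main case is a *total order with $L$ levels*:

$$\mathcal Y=\{1,\dots,L\},\qquad w(y|y')=\mathbf 1\{y>y'\}+\theta\,\mathbf 1\{y=y'\},\qquad\theta\in\{0,\tfrac12\}.\tag{1}$$

This covers both usual conventions for ties. It includes lexicographic comparison of discrete endpoints, with $L$ the number of possible outcome vectors.

Let $\mu_x$ and $\nu_x$ be the laws of $Y(1)$ and $Y(0)$ given $X=x$. Define

$$q(x,y)=\sum_{y'}w(y|y')\nu_x(y'),\qquad g(x,x')=\sum_y\mu_x(y)\,q(x',y),\qquad\tau_\star=\mathbb E\,g(X,X).$$

Thus $g(x,x')$ is the expected score of a treated patient at $x$ against a control at $x'$.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbol $\asymp$ hides constants that depend only on $\eta$. For $s\ge3$, let

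$$\psi_L(s)=\min\Big\{1,\frac{\log(eL/m)}m\Big\},\qquad m=\min\{L,\log s\}.$$

This function is nonincreasing in $s$, and equals $1/L$ once $\log s\ge L$.

### 2.2 Pairing rules and their oracle risk

**Definition 1 (Pairing rule).** A pairing rule assigns weights $a_{ij}\ge0$, summing to one, to the pairs $(i,j)\in\mathcal N_1\times\mathcal N_0$. The weights are functions of $(X_i,T_i)_{i\le n}$ and of external data independent of the sample. The estimator is

$$\hat\tau_a=\sum_{i,j}a_{ij}\,w(Y_i|Y_j),$$

with $\hat\tau_a=1/2$ if an arm is empty.

This class contains complete pairing, nearest neighbors in any metric, optimal matching, and calipers or strata based on any score. It also contains kernel weights and normalized inverse propensity weights. It excludes negative weights and weights fitted to the outcomes being compared.

**Definition 2 (Oracle risk).** Let $\operatorname{err}_P(a)=\big(\mathbb E_P(\hat\tau_a-\tau_\star)^2\big)^{1/2}$ and

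$$R_n(w)=\sup_P\ \inf_a\ \operatorname{err}_P(a),$$

where $P$ ranges over laws satisfying Assumption 1. The rule $a$ may depend on $P$.

An oracle might try to offset favorable mismatches with unfavorable ones. The next example shows that this can be impossible.

**Example 1.** Consider (1) with $L\ge4$ and $\pi\equiv1/2$. Let $J=\lfloor L/4\rfloor$, and let $X$ be a uniform $k$-element subset of $[J]$. Given $X=x$, draw $Z$ uniformly from $x\cup\{2J+1-z:z\in x\}$, and set

$$Y(0)=2Z-1,\qquad Y(1)=2Z.$$

A treated patient wins exactly when $Z\ge Z'$, where $Z'$ belongs to the control. Both variables are symmetric about $J+1/2$, so $\mathbb P(Z>Z')=\mathbb P(Z<Z')$. Therefore

$$g(x,x')=\frac12+\frac{|x\cap x'|}{4k^2},\qquad\tau_\star=\frac12+\frac1{4k}.\tag{2}$$

Every mismatch lowers the expected score. Moreover, every patient gains exactly one level, and $\mathbb E[Y(0)\mid X]$ is constant. Neither the baseline risk nor the conditional average effect helps to form pairs.

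## 3 Optimal pairing for totally ordered outcomes

**Theorem 1 (Oracle risk, total orders).** *For the win function (1), all $L\ge2$ and all $n\ge3$,*

$$R_n(w)\asymp n^{-1/2}+\psi_L(n)\,n^{-4/(L+2)}.$$

Three regimes are worth recording.

| Outcome | Order of $R_n(w)$ |
|---|---|
| $L\le6$ | $n^{-1/2}$ |
| fixed $L\ge7$, $n\to\infty$ | $L^{-1}n^{-4/(L+2)}$ |
| $L\ge(\log n)^2$ | $\min\{1,\log L/\log n\}$ |

For a seven-level outcome such as the modified Rankin Scale, the rate is $n^{-4/9}$. Letting $L$ grow shows that, for real-valued outcomes, no sample size makes the worst-case error small.

### 3.1 Randomized trials in which every pairing is slow

**Theorem 2 (Lower bounds).** *Consider the win function (1).*

1. *For each $L\ge7$ there is a single law $P$, with $\pi\equiv1/2$ and covariates in $[1,2]^{L-1}$, such that $\operatorname{err}_P(a)\ge c\,L^{-1}n^{-4/(L+2)}$ for every $n\ge3$ and every pairing rule.*
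2. *If $\log n\le e^{-8}\lfloor L/4\rfloor$, then for a suitable $k$, the law of Example 1 satisfies $\operatorname{err}_P(a)\ge c\,\psi_L(n)$ for every pairing rule.*

In the first trial, each patient has a profile $u(x)$ on a sphere of dimension $L-2$, and

$$g(x,x')-\tau_\star\ \ge\ \frac{\|u(x)-u(x')\|^2}{50L}.\tag{3}$$

For fixed $L$, pairs at distance $h$ have bias of order $h^2$, and there are only about $n^2h^{L-2}$ closer pairs. Balancing this bias against the noise of the closer pairs gives the exponent $4/(L+2)$.

Example 1 also constrains stratification, even with infinite data. For a map $\varphi$ from covariates to $[K]$, let $\tau_\varphi$ denote $\tau_\star$ computed with $\varphi(X)$ in place of $X$.

**Corollary 1 (Number of strata).** *Under (1), if $K\ge3$ and $\log K\le e^{-8}\lfloor L/4\rfloor$, then*

$$\sup_P\inf_\varphi|\tau_\varphi-\tau_\star|\asymp\psi_L(K).$$

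For a fixed small accuracy $\varepsilon$ and large $L$, the worst case thus requires $L^{\Theta(1/\varepsilon)}$ strata.

### 3.2 Pairing via a model for the control outcome

Write $Q(x)=(q(x,y))_{y\in\mathcal Y}$. This vector lies in the convex hull $\mathcal Q$ of the vectors $w(\cdot|y')$. Let $\hat Q$ be a fixed working model with values in $\mathcal Q$, for instance one fitted to historical controls. Its error is

$$\zeta=\big(\mathbb E\|\hat Q(X)-Q(X)\|_\infty^2\big)^{1/2}.$$

Choose $M\ge n$ and put $S=\lfloor M/3\rfloor$. The rule has three steps.

1. Add $M-n$ independent draws from the covariate law to $X_1,\dots,X_n$.
2. Consider the nonnegative $M\times M$ matrices $A$ with zero diagonal, total sum one, and all row and column sums at most $1/S$. Among them, minimize
$$I(A)=\sum_{i=1}^M\Big\|\sum_{j=1}^MA_{ij}\hat Q(X_j)-\frac1M\hat Q(X_i)\Big\|_\infty .$$
This is a linear program. Take the minimizer of least Frobenius norm.
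3. For $(i,j)\in\mathcal N_1\times\mathcal N_0$, take $a_{ij}$ proportional to $A_{ij}/\{\pi(X_i)(1-\pi(X_j))\}$. If all these numbers vanish, use complete pairing.

The bias of this rule is governed by a geometric quantity.

**Definition 3 (Separation modulus).** For $s\ge3$, let

$$\delta_w(s)=\sup\ \min_{i\ne j}\ \langle b_i,Q_i-Q_j\rangle,$$

where the supremum is over $Q_1,\dots,Q_s\in\mathcal Q$ and vectors $b_1,\dots,b_s$ with $\|b_i\|_1\le1$. Set $\bar\delta_w(M)=S^{-1}\sum_{s=1}^S\delta_w(s+2)$.

**Theorem 3 (Upper bound).** *Under Assumption 1, with $\pi$ known, the rule above satisfies, for every win function on a finite set,*

$$\operatorname{err}_P(a)\le\bar\delta_w(M)+6\zeta+C\eta^{-2}\frac{\sqrt M}{n}.$$

**Proposition 1.** *Let $M\ge3$.*

1. *Under (1), $\bar\delta_w(M)\le C\psi_L(M)M^{-2/(L-2)}$ if $L\ge6$, and $\bar\delta_w(M)\le CM^{-1/2}$ if $L\le6$.*
2. *For any win function on $L\ge2$ outcomes, $\bar\delta_w(M)\le C\log L/\sqrt{\log M}$.*

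For $L\le6$ we may take $M=n$, so no additional covariates are needed. The error is then $O(n^{-1/2}+\zeta)$, with no smoothness assumption and any number of covariates.

**Remark 1 (Comparison with regression).** Let $\hat q(x,y)$ be the entries of $\hat Q(x)$. The estimator

$$\frac1n\sum_{i=1}^n\frac{T_i\,\hat q(X_i,Y_i)}{\pi(X_i)}$$

has bias at most $\zeta$ and variance at most $1/(\eta n)$, for every $w$ and $L$. The slow rates in Theorem 1 are therefore a cost of pairing itself, since the same information supports root-$n$ estimation.

## 4 Beyond total orders

Let $\mathcal Y=\{0,1\}^d$. Under *componentwise comparison*, $y$ beats $y'$ if it is at least as good on every endpoint and better on one. Equal or incomparable outcomes score $\theta\in\{0,1/2\}$.

**Theorem 4 (Binary endpoints).** *Every win function on $\{0,1\}^d$ satisfies $R_n(w)\le C\eta^{-2}\min\{1,d/\sqrt{\log n}\}$. If $n\ge3$ and $\log n\le2^{-16}d^3$, then*

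$$R_n(\text{lexicographic})\asymp\min\Big\{1,\frac d{\log n}\Big\},\qquad R_n(\text{componentwise})\asymp\min\Big\{1,\frac d{\sqrt{\log n}}\Big\}.$$

For a fixed small accuracy $\varepsilon$ and large $d$, the oracle needs $2^{\Theta(d/\varepsilon)}$ patients in the worst case when the endpoints are prioritized. It needs $2^{\Theta(d^2/\varepsilon^2)}$ when they are compared componentwise.

## 5 Conclusion and open directions

We have determined the worst-case accuracy of the best outcome-blind pairing for every finite totally ordered outcome. Beyond six levels, no choice of score, metric or strata guarantees the root-$n$ rate. This gives a further reason to use the regression estimators of Even and Josse [2025].

These are worst-case statements. Matching can do better in particular populations, and our constants are too conservative for planning a trial. Two questions remain open: whether the additional covariate draws are necessary when $L\ge7$ and the covariate law is unknown, and what the componentwise rate is when $\log n$ is much larger than $d^3$.

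## A Proof: Lower bounds for total orders

### A.1 Counting close pairs

Let $\mathcal G$ be generated by the covariates, treatments and external data. Given $\mathcal G$, the weights are fixed and the outcomes are independent. Suppose both arms are nonempty. Then $\mathbb E[\hat\tau_a\mid\mathcal G]=\sum a_{ij}g(X_i,X_j)$. Averaging over the control outcomes can only reduce variance, so

$$\operatorname{Var}(\hat\tau_a\mid\mathcal G)\ge\sum_{i\in\mathcal N_1}\operatorname{Var}\Big(\sum_ja_{ij}\,q(X_j,Y_i)\,\Big|\,\mathcal G\Big).\tag{4}$$

**Lemma 1.** *Let $\pi\equiv1/2$, and let $\Delta$ be either $g-\tau_\star$ or $\tau_\star-g$. Fix $\varepsilon,\beta>0$, and call $(x,x')$ close if $\Delta(x,x')<\varepsilon$. Suppose two independent covariates are close with probability at most $\beta$. Then every pairing rule satisfies the following.*

1. *If $\beta\le n^{-2}$, then $\operatorname{err}_P(a)^2\ge\varepsilon^2/2$.*
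2. *Suppose $\Delta\ge0$, and suppose every convex combination of functions $q(x',\cdot)$ has variance at least $v$ under every $\mu_x$. Then $\operatorname{err}_P(a)^2\ge\frac14\min\{\varepsilon^2,v/(n^2\beta)\}$.*

*Proof.* The expected number of close treated–control pairs is at most $n^2\beta/4$. An arm is empty with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ both arms are nonempty and there are fewer than $n^2\beta$ close pairs. Work on this event, which belongs to $\mathcal G$.

In case 1 there is no close pair, so the conditional bias is at least $\varepsilon$ in absolute value.

In case 2, let $\alpha$ be the total weight on close pairs. The conditional bias is at least $(1-\alpha)\varepsilon$ in absolute value. The weight $\alpha$ involves fewer than $n^2\beta$ treated patients. By (4) and Cauchy–Schwarz, the conditional variance is at least

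$$v\sum_i\Big(\sum_ja_{ij}\Big)^2\ge\frac{v\alpha^2}{n^2\beta}.$$

We conclude with $(1-\alpha)^2+\alpha^2\ge1/2$. ∎

### A.2 Proof of Theorem 2.1

Put $p=L-1$. Define $B:\mathbb R^L\to\mathbb R^p$ by $(Bz)_j=\theta z_j+(1-\theta)z_{j+1}$. Let a control law have distribution function $G=(G_1,\dots,G_p)$, with $G_0=0$ and $G_L=1$. Its vector $Q$ has entries $Q_y=(1-\theta)G_{y-1}+\theta G_y$. Hence

$$\langle z,Q\rangle=\langle Bz,G\rangle+\theta z_L\qquad(z\in\mathbb R^L).\tag{5}$$

**The control laws.** For $x\in[1,2]^p$, set $\bar x=(1,x)\in\mathbb R^L$ and $u(x)=B\bar x/\|B\bar x\|$. Since $B\bar x\in[1,2]^p$, we have $0<u_j(x)\le2/\sqrt p$. Let

$$G^\circ_j=\frac j{4L},\qquad\kappa=\frac{\sqrt p}{8L},\qquad G^x=G^\circ-\kappa\,u(x).$$

Then $(j-1)/(4L)\le G_j^x<j/(4L)$, so $G^x$ is the distribution function of a law $\nu_x$. Moreover,

$$q(x,y)\ge\frac{y-2}{4L}\quad(y\le L),\qquad q(x,y)\le\frac y{4L}\quad(y<L).\tag{6}$$

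**The treated laws.** We want $B\mu_x$ proportional to $u(x)$, with $g(x,x)$ constant in $x$. Define the positively homogeneous function

$$F(z)=\langle Bz,G^\circ\rangle+\theta z_L-\kappa\|Bz\|,$$

and put $t(x)=F(\bar x)/\langle\mathbf 1,\bar x\rangle$. By (5), $t(x)$ is the expected score against $\nu_x$ of the law proportional to $\bar x$. The masses of that law lie in $[1/(2L),2/L]$. Using (6) for the lower bound, and (5) with $G^x_j\le1/4$ for the upper bound,

$$\frac1{30}\le\frac{(L-1)(L-2)}{16L^2}\le t(x)\le\frac14+\frac1L\le\frac25.$$

Divide $[1/30,2/5]$ into $44L$ intervals of length $1/(120L)$. By pigeonhole, there is $t\in[1/30,2/5]$ such that

$$V=\{x\in[1,2]^p:|t(x)-t|\le1/(120L)\}$$

has volume at least $1/(44L)$. Let $X$ be uniform on $V$.

We remove the remaining variation of $t(x)$ by moving along the kernel of $B$. Take $f=(1,0,\dots,0)$ if $\theta=0$, and $f_y=(-1)^{L-y}$ if $\theta=1/2$. In both cases $Bf=0$. For $z=\bar x+\lambda f$,

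$$F(z)-t\langle\mathbf 1,z\rangle=(t(x)-t)\langle\mathbf 1,\bar x\rangle+\lambda\big(\theta f_L-t\langle\mathbf 1,f\rangle\big).$$

For $x\in V$, the first term on the right is at most $1/60$ in absolute value. The coefficient of $\lambda$ is $-t$, $1/2$ or $1/2-t$, so its absolute value is at least $1/30$. The expression therefore vanishes at a unique $\lambda(x)$, and $|\lambda(x)|\le1/2$.

The corresponding $z$ lies in $[1/2,5/2]^L$. Let $\mu_x=z/\langle\mathbf 1,z\rangle$. Then

$$F(\mu_x)=t,\qquad\mu_x(y)\ge\frac1{5L},\qquad B\mu_x=\|B\mu_x\|\,u(x),\qquad\|B\mu_x\|\ge\frac{2\sqrt p}{5L}.$$

Given $X=x$, draw the potential outcomes independently from $\mu_x$ and $\nu_x$. Assign treatment by a fair coin.

**Control of the bias.** By (5),

$$g(x,x')=F(\mu_x)+\kappa\|B\mu_x\|\big(1-\langle u(x),u(x')\rangle\big)=t+\frac{\kappa\|B\mu_x\|}2\,\|u(x)-u(x')\|^2.$$

Thus $\tau_\star=t$. The last coefficient is at least $p/(40L^2)\ge1/(50L)$, which proves (3).

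**Control of the number of close pairs.** Take $\Delta=g-\tau_\star$ and $\varepsilon=h^2/(50L)$. If $(x,x')$ is close, then $\|u(x)-u(x')\|<h$. So $B\bar x'$ lies in a cylinder with axis $u(x)$, length $2\sqrt p$ and radius $2\sqrt p\,h$.

The unit ball of $\mathbb R^r$ has volume at most $(18/r)^{r/2}$. The cylinder therefore has volume at most $2\sqrt p\,(10h)^{p-1}$. The affine map $x'\mapsto B\bar x'$ has determinant $(1-\theta)^p\ge2^{-p}$. Hence the probability of being close is at most

$$44L\cdot2^p\cdot2\sqrt p\,(10h)^{p-1}\le(C_0h)^{L-2}=:\beta,$$

where $C_0$ is universal.

**Control of the variance.** Let $r=\lfloor L/4\rfloor\ge L/8$. The lowest $r$ levels and the highest $r$ levels each have $\mu_x$-mass at least $1/40$. By (6), every $q(x',\cdot)$ is larger on the second group than on the first by at least $(L-2r-1)/(4L)\ge1/12$. The same holds for convex combinations. A variance is half the mean squared difference of two independent copies, so we may take $v=480^{-2}$.

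Finally, choose $h=n^{-2/(L+2)}/C_0$. Then $n^2\beta=n^{8/(L+2)}$, and Lemma 1.2 gives the result. ∎

### A.3 Proof of Theorem 2.2

Take $\Delta=\tau_\star-g$ and $\varepsilon=1/(8k)$. By (2), a pair is close exactly when $|x\cap x'|>k/2$. For each $x$, a union bound over its subsets gives

$$\mathbb P(|x\cap X'|>k/2)\le2^k(k/J)^{k/2}=(4k/J)^{k/2}.\tag{7}$$

Let $\ell=\log n>1$ and $\lambda=J/\ell\ge e^8$. Choose $k=\lceil8\ell/\log\lambda\rceil$. Then $k\le2\ell\le J$ and $J/(4k)\ge\lambda/8\ge\sqrt\lambda$. The right side of (7) is therefore at most $\lambda^{-k/4}\le n^{-2}$.

Since $eL/\ell\le8e\lambda\le\lambda^2$,

$$\frac1k\ge\frac12\min\Big\{1,\frac{\log\lambda}{8\ell}\Big\}\ge\frac{\psi_L(n)}{32}.$$

Lemma 1.1 concludes the proof. ∎

## B Proof: The linear programming rule

**Lemma 2.** *For any covariate values, $\min_AI(A)\le\bar\delta_w(M)+4/M$.*

*Proof.* Write $Q_i=\hat Q(X_i)$. By duality of the $\ell_1$ and $\ell_\infty$ norms,

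$$I(A)=\max_{\|b_1\|_1,\dots,\|b_M\|_1\le1}\Big[\frac1M\sum_i\langle b_i,Q_i\rangle-\sum_{i,j}A_{ij}\langle b_i,Q_j\rangle\Big].$$

The bracket is affine in each of $A$ and $b$, and both range over compact convex sets. By the minimax theorem, it suffices to find a suitable $A$ for each fixed $b$.

Put $t_i=\langle b_i,Q_i\rangle\in[-1,1]$, and relabel so that $t_1\ge\dots\ge t_M$. We choose $S$ disjoint ordered pairs in turn. At step $s$, exactly $3s-2(s-1)=s+2$ indices of $[3s]$ are unused. By Definition 3, two of them satisfy

$$\langle b_i,Q_j\rangle\ge t_i-\delta_w(s+2)\ge t_{3s}-\delta_w(s+2).$$

Give this pair weight $1/S$. The resulting matrix is feasible.

For $i\ge3$ we have $t_i\le t_{3\lfloor i/3\rfloor}$. Since $0\le t_i+1\le2$ and $3/M\le1/S$,

$$\frac1M\sum_i(t_i+1)\le\frac4M+\frac1S\sum_{s=1}^S(t_{3s}+1).$$

The bracket is therefore at most $4/M+\bar\delta_w(M)$. ∎

*Proof of Theorem 3.* The selected minimizer is unique, so it commutes with relabeling. We may therefore draw $M$ i.i.d. patients and then enroll a uniform subset of size $n$. Let $\xi_i$ be the enrollment indicators, and put

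$$\rho=\frac{n(n-1)}{M(M-1)},\qquad H_{ij}=\frac{\xi_i\xi_j\,T_i(1-T_j)}{\rho\,\pi(X_i)(1-\pi(X_j))},$$

$$N=\sum_{i,j} A_{ij}H_{ij}\,w(Y_i|Y_j),\qquad D=\sum_{i,j} A_{ij}H_{ij}.$$

We always have $N=\hat\tau_aD$ and $\hat\tau_a\in[0,1]$, including when $D=0$. Hence $|\hat\tau_a-N|\le|D-1|$. Conditionally on $X_1,\dots,X_M$, the means of $D$ and $N$ are $1$ and $g_A=\sum A_{ij}g(X_i,X_j)$.

**Control of the variance.** Expand the conditional variance of $N$ over two pairs $(i,j)$ and $(k,l)$. We use $\rho\ge n^2/(2M^2)$ and $S\ge M/5$.

- If the pairs are disjoint, their covariance is nonpositive. Indeed $\mathbb E[\xi_i\xi_j\xi_k\xi_l]\le\rho^2$, and the other factors are independent with nonnegative means.
- If they share exactly one index, then $\mathbb E[H_{ij}H_{kl}]\le\eta^{-4}n/(M\rho)\le2\eta^{-4}M/n$. For fixed $(i,j)$, such pairs have total weight at most $4/S$.
- If they share both indices, then $\mathbb E[H_{ij}H_{kl}]\le2\eta^{-4}M^2/n^2$. For fixed $(i,j)$, such pairs have total weight at most $2/S$.

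The conditional variance is at most $\eta^{-4}(40/n+20M/n^2)\le60\eta^{-4}M/n^2$. The same bound holds for $D$. Therefore $\|\hat\tau_a-g_A\|_{L^2}\le C\eta^{-2}\sqrt M/n$.

**Control of the bias.** Let $\bar g=M^{-1}\sum_ig(X_i,X_i)$. Then

$$g_A-\bar g=\sum_i\Big\langle\mu_{X_i},\ \sum_jA_{ij}Q(X_j)-\frac1MQ(X_i)\Big\rangle.$$

Replace $Q$ by $\hat Q$. Since column sums are at most $5/M$,

$$|g_A-\bar g|\le I(A)+\frac6M\sum_j\|\hat Q(X_j)-Q(X_j)\|_\infty.$$

By Lemma 2, the right side has $L^2$ norm at most $\bar\delta_w(M)+4/M+6\zeta$. Finally, $\|\bar g-\tau_\star\|_{L^2}\le M^{-1/2}$. Both $M^{-1}$ and $M^{-1/2}$ are at most $\sqrt M/n$, which completes the proof. ∎

## C Proof: Separation bounds and the optimal rate

### C.1 Two geometric lemmas

Again let $p=L-1$.

**Lemma 3.** *For $s\ge3$, the distribution functions on $[L]$ can be partitioned into fewer than $s$ cells of sup-norm diameter at most $8\psi_L(s)$.*

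*Proof.* Divide $[0,1]$ into $k\le L$ equal intervals, and record which interval contains each $G_j$. By monotonicity, the number of cells is at most

$$\binom{p+k-1}{k-1}\le(2eL/k)^k.\tag{8}$$

Let $m=\min\{L,\log s\}$, $\Lambda=\log(eL/m)\ge1$ and $k=\lfloor m/(4\Lambda)\rfloor$. If $k=0$, then $\psi_L(s)\ge1/4$, and a single cell suffices.

Otherwise $1/k\le8\Lambda/m=8\psi_L(s)$. The function $k\log(2eL/k)$ increases on $(0,2L]$, so

$$k\log\frac{2eL}k\le\frac m{4\Lambda}\big(\Lambda+\log(8\Lambda)\big)<m\le\log s.$$

By (8), there are fewer than $s$ cells. ∎

**Lemma 4.** *Under (1) with $L\ge6$, we have $\delta_w(s)\le C\psi_L(s)s^{-2/(L-2)}$ for all $s\ge3$.*

*Proof.* Take a configuration in Definition 3 with minimum $\delta>0$. Let $G^i$ be the associated distribution functions, and put $c^i=Bb_i$. By (5),

$$\|c^i\|_1\le1,\qquad\langle c^i,G^i-G^k\rangle\ge\delta\quad(i\ne k).$$

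Two of the $G^i$ share a cell of Lemma 3, so $\delta\le8\psi_L(s)$. This proves the claim when $s\le32^p$, because $s^{-2/(L-2)}$ is then bounded below by a universal constant. Assume now that $s>32^p$.

**Reduction to Euclidean balls.** Classify the indices $i$ by three pieces of information.

1. The cube of side $1/L$ containing $G^i$. By the binomial count in (8), there are at most $4^p$ possibilities.
2. The integers $r_j=\lfloor p|c^i_j|\rfloor+1$. Since $\sum_j(r_j-1)\le p$, there are at most $\binom{2p}p\le4^p$ possibilities.
3. The box containing $G^i$ when side $j$ of its cube is cut into $r_j$ equal parts. There are $\prod_jr_j\le2^p$ possibilities, by the AM–GM inequality.

Some class has size $s'\ge s/32^p>1$. Let $o$ be the lower corner of its box. For $i$ in this class, define

$$y^i_j=\frac{Lr_j(G^i_j-o_j)}{\sqrt p},\qquad v^i_j=\frac{\sqrt p\,c^i_j}{r_j}.$$

Then $\|y^i\|\le1$, $\|v^i\|\le1$, and $\langle v^i,y^i-y^k\rangle\ge L\delta$ for $i\ne k$. In particular, $v^i\ne0$ and $L\delta\le2$.

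**Packing on a sphere.** Choose $t_i>0$ so that $z^i=y^i+t_iv^i$ has norm $2$. Necessarily $t_i\ge1$. The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives

$$\|z^i-z^k\|^2\ge4\langle t_iv^i-t_kv^k,\,y^i-y^k\rangle\ge8L\delta.$$

The open balls of radius $\rho=\sqrt{2L\delta}\le2$ around the $z^i$ are thus disjoint. They lie in the shell between radii $2-\rho$ and $2+\rho$. Comparing volumes,

$$s'\rho^p\le(2+\rho)^p-(2-\rho)^p\le2p\rho\,4^{p-1}.$$

It follows that

$$\delta\le\frac8L\Big(\frac{2p\,32^p}s\Big)^{2/(p-1)}\le\frac CL\,s^{-2/(L-2)}.$$

Since $1/L\le\psi_L(s)$, the lemma follows. ∎

### C.2 Proof of Proposition 1

For $3\le s\le M$, put $\gamma=1+\log(M/s)$. Then $\log M/\log s\le\gamma$. Passing from $M$ to $s$ in the definition of $\psi_L$ multiplies $1/m$ by at most $\gamma$. It multiplies $\log(eL/m)$ by at most $1+\log\gamma\le\gamma$. Hence $\psi_L(s)\le\gamma^2\psi_L(M)$.

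For $L\ge6$ we have $2/(L-2)\le1/2$. Lemma 4 and $S\ge M/5$ give

$$\bar\delta_w(M)\le C\psi_L(M)M^{-2/(L-2)}\int_0^1u^{-1/2}(1-\log u)^2\,du,$$

and the integral is finite. For $L<6$, view the control laws as laws on $[6]$ and pad the $b_i$ with zeros. The modulus is then at most that of six levels. This proves part 1.

For part 2, write $Q\in\mathcal Q$ as $\mathbb E\,w(\cdot|Y')$. By Hoeffding's inequality and a union bound, an average over $k$ independent copies of $Y'$ is within $\sqrt{\log(2L)/k}$ of $Q$ in sup norm with positive probability. There are at most $L^k$ such averages.

If $s>L$, take $k=\lceil\log s/\log L\rceil-1$. Then $L^k<s$ and $k\ge\log s/(2\log L)$. Among any $s$ points of $\mathcal Q$, two are near the same average. Thus

$$\delta_w(s)\le\frac{4\log L}{\sqrt{\log s}}.$$

This also holds for $s\le L$, since $\delta_w\le1$. Averaging as above, with $\log M/\log s\le\gamma$, proves part 2. ∎

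### C.3 Proofs of Theorem 1 and Corollary 1

**Lower bound in Theorem 1.** Take a constant covariate, $\pi\equiv1/2$, and both potential outcomes uniform on $\{1,2\}$. Then $q(x,Y(1))$ has variance $1/16$. By (4), every rule has squared error at least $3/(64n)$. This settles $L\le6$, where the second term of the rate is at most $n^{-1/2}$.

For $L\ge7$, apply Theorem 2.2 if $\log n\le e^{-8}\lfloor L/4\rfloor$. Otherwise $\min\{L,\log n\}\ge cL$, so $\psi_L(n)\le C/L$, and Theorem 2.1 gives the second term.

**Upper bound in Theorem 1.** Apply Theorem 3 and Proposition 1.1 with $\hat Q=Q$. For $L\le6$, take $M=n$. For $L\ge7$, take

$$M=\max\big\{n,\ \lceil L^{-2}n^{2(L-2)/(L+2)}\rceil\big\}.$$

Since $L^{4/(L-2)}\le6$,

$$M^{-2/(L-2)}\le6n^{-4/(L+2)},\qquad\frac{\sqrt M}n\le C\big(n^{-1/2}+L^{-1}n^{-4/(L+2)}\big).$$

We conclude using $\psi_L(M)\le\psi_L(n)$ and $1/L\le\psi_L(n)$. ∎

**Corollary 1.** We have $\tau_\varphi=\mathbb E\,g(X,X'')$, where $X''$ is drawn afresh from the stratum of $X$.

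For the upper bound, stratify by the cell of $\nu_X$ in Lemma 3 with $s=K$. By (5), $|g(X,X'')-g(X,X)|\le8\psi_L(K)$.

For the lower bound, use the trial of Section A.3 with $n=K$. By (7), for a fixed $x$ in a stratum of mass $p_s$, the pair $(x,X'')$ is close with probability at most $K^{-2}/p_s$. Averaging over strata, $(X,X'')$ is close with probability at most $1/K\le1/3$. Since $g\le\tau_\star$ everywhere,

$$\tau_\star-\tau_\varphi\ge\frac23\cdot\frac1{8k}\ge c\,\psi_L(K).$$

This proves the corollary. ∎

## D Proof: Binary endpoints

*Proof of Theorem 4.* The general upper bound follows from Theorem 3 and Proposition 1.2 with $M=n$ and $\hat Q=Q$. The lexicographic rate follows from Theorem 1 with $L=2^d$, since the assumed range gives $\log n\le\sqrt L$. It remains to prove the componentwise lower bound.

**The covariates.** Let $r=\lfloor(d-1)/4\rfloor$. The assumptions imply $d\ge5$, $r\ge d/8$ and $\log n\le r^3/128$. Let $k\in\{1,2,4,\dots\}$ be the smallest power of two with $k\ge64\log n/r^2$. Then

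$$k\le\max\{1,128\log n/r^2\}\le r.$$

Let $H$ be a $k\times k$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=kI$. The covariate is an array $x=(x_{uv})_{u,v\in[r]}$ of independent uniform vectors in $\{\pm1\}^k$. Put $\tilde x_{uv}=\operatorname{sign}(H^\top x_{uv})$, with $\operatorname{sign}0=1$. Take $\pi\equiv1/2$.

**The outcomes.** A treated patient with covariate $x$ draws $(u,i,\sigma)$ uniformly from $[r]\times[k]\times\{\pm1\}$. A control with covariate $x'$ independently draws $(v,j,\sigma')$ in the same way. Their endpoints are as follows.

| Endpoints indexed by | Treated outcome | Control outcome |
|---|---|---|
| $v'\in[r]$ | $0$ iff $\sigma x_{uv'}(i)=-1$ | $1$ iff $v'=v$ |
| $u'\in[r]$ | $0$ iff $u'=u$ | $1$ iff $\sigma'\tilde x'_{u'v}(j)=-1$ |
| $(j',s)\in[k]\times\{\pm1\}$ | $0$ iff $\sigma sH_{ij'}=-1$ | $1$ iff $(j',s)=(j,\sigma')$ |
| the other $d-2r-2k\ge1$ | $1$ | $0$ |

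By the last row, the outcomes differ and the control never wins. The treated patient wins exactly when

$$\sigma x_{uv}(i)=1,\qquad\sigma'\tilde x'_{uv}(j)=1,\qquad\sigma\sigma'H_{ij}=1.$$

Given $(u,i,v,j)$, this has probability $\{1+x_{uv}(i)H_{ij}\tilde x'_{uv}(j)\}/8$. Hence

$$g(x,x')=\theta+(1-\theta)\frac{1+\Gamma(x,x')}8,\qquad\Gamma(x,x')=\frac1{r^2k^2}\sum_{u,v}x_{uv}^\top H\tilde x'_{uv}.$$

**Identical covariates.** We have $x_{uv}^\top H\tilde x_{uv}=\|H^\top x_{uv}\|_1$. Each coordinate $W$ of $H^\top X_{uv}$ is a sum of $k$ independent signs. By Hölder's inequality,

$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\sqrt{k/3}.$$

Thus $\mathbb E\,\Gamma(X,X)\ge1/(2\sqrt k)$.

**Independent covariates.** Given $X'$, the variable $\Gamma(X,X')$ is a weighted sum of independent signs. Since $\|H\tilde X'_{uv}\|^2=k^2$, its squared coefficients sum to $1/(r^2k^2)$. Hoeffding's inequality gives

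$$\mathbb P\Big(\Gamma(X,X')>\frac1{4\sqrt k}\Big)\le e^{-r^2k/32}\le n^{-2}.$$

Outside this event, $\tau_\star-g(X,X')\ge1/(64\sqrt k)$. By Lemma 1.1, every pairing rule has error at least $c/\sqrt k$. The bound on $k$ then gives $R_n\ge c\min\{1,d/\sqrt{\log n}\}$. ∎
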